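# Exchanging Two Times Reveals the Expected Loss of Preconditioned Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Bar, Mulayoff, Michaeli, and Talmon (2024) computed the expected loss of preconditioned Langevin dynamics on a quadratic objective and deduced that, for suitable noise, its limit is proportional to the Hessian rank. We give an elementary proof. We split a time interval of length $t+h$ in the two possible orders, equate the resulting mean squared distances, and let $h\to0$. One side becomes the expected loss and the other becomes the closed-form expression. The argument uses no Itô calculus and evaluates no matrix integral. It covers singular and indefinite Hessians, with no commutativity assumptions. We also correct the printed formula, in which two matrix factors are interchanged.

## Introduction

Near a stationary point of the objective, Langevin dynamics (LD) is modeled by an Ornstein–Uhlenbeck (OU) process. The expected loss of this process has been used to study escape from minima (Zhu et al. 2019) and from saddle points (Chen, Du, and Tong 2020). Bar et al. (2024) extended the calculation to a general preconditioner and turned its long-time limit into an estimator of the Hessian rank.

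Their proof writes the process as a stochastic integral and obtains its covariance from Itô's isometry. A matrix similarity lemma, proved by power series, then brings the trace of the integrand into a form that can be integrated.

In this paper, we replace that calculation with a symmetry. Running the process for time $t$ and then for time $h$ is the same as running it for time $h$ and then for time $t$. For the squared distance from the stationary point, this gives an identity whose first-order term in $h$ is the theorem. The covariance is needed only for an infinitesimal time, where it is that of the noise. The two standard properties of the process that we use are proved here as well, so no stochastic calculus is hidden in a citation.

## Preconditioned Langevin Dynamics

Let $H$, $G$, and $\Sigma$ be real symmetric $n\times n$ matrices. The Hessian $H$ is arbitrary, the preconditioner $G$ is positive definite (PD), and the noise covariance $\Sigma$ is positive semi-definite (PSD). As in Bar et al. (2024), the loss is $f(\theta)=\frac12\theta^\top H\theta$, and the process starts at the stationary point:

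$$
d\theta_t=-GH\theta_t\,dt+G\Sigma^{1/2}\,d\mathbf n_t,\qquad \theta_0=0. \tag{1}
$$

Here $\mathbf n_t$ is a standard Brownian motion. Writing $A=GH$ and $w_t=G\Sigma^{1/2}\mathbf n_t$, equation (1) means

$$
\theta_t=w_t-A\int_0^t\theta_s\,ds, \tag{2}
$$

where the integral is an ordinary one. We use two standard consequences of (2), verified in Lemma 1 of the appendix.

**(a) Short times.** Each $\theta_t$ is centered and square integrable, and $\mathbb E[\theta_h\theta_h^\top]/h\to G\Sigma G$ as $h\downarrow0$.

**(b) Restarting.** For $t,h\ge0$, we have $\theta_{t+h}=e^{-tA}\theta_h+\theta'_t$, where $\theta'_t$ has the law of $\theta_t$ and is independent of $\theta_h$.

## Analyzing the Expected Loss

This section states the results, and the appendix contains the proofs. The first two statements are Theorem 1 and Proposition 1 of Bar et al. (2024), under the same hypotheses and with the correction explained in Remark 1.

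**Theorem 1 (Expected loss over time).** *For every $t\ge0$, the process in (1) satisfies*

$$
\mathbb E[f(\theta_t)]=\frac14\operatorname{Tr}\!\Big(G\Sigma\big(I-e^{-2GHt}\big)\Big). \tag{3}
$$

At a minimum, the exponential converges.

**Proposition 1 (Expected loss for large $t$).** *If $H$ is PSD, then $GH$ is diagonalizable with eigenvalues $\lambda_i\ge0$. Write $GH=P\operatorname{diag}(\lambda_i)P^{-1}$, and let $J$ be diagonal, with $J_{ii}=1$ if $\lambda_i>0$ and $J_{ii}=0$ otherwise. Then*

$$
\lim_{t\to\infty}\mathbb E[f(\theta_t)]=\frac14\operatorname{Tr}\big(G\Sigma PJP^{-1}\big). \tag{4}
$$

*In particular, the limit is $\frac14\operatorname{Tr}(\Sigma G)$ when $H$ is PD.*

**Remark 1 (Order of the factors).** Bar et al. print $\Sigma G$ where (3) and (4) have $G\Sigma$. The slip occurs in the last equality of their proof of Theorem 1: the integral preceding it evaluates to (3). The two versions agree if $G$ commutes with $\Sigma$ or with $H$, but the printed version is false in general. For example, take

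$$
G=\begin{pmatrix}2&1\\1&1\end{pmatrix},\qquad 
H=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad 
\Sigma=\begin{pmatrix}1&0\\0&2\end{pmatrix}.
$$

The first coordinate is the scalar OU process $dx_t=-2x_t\,dt+\sqrt6\,db_t$, with $b_t$ a standard Brownian motion. Its variance is $\frac32(1-e^{-4t})$, so the expected loss is $\frac34(1-e^{-4t})$.

On the other hand, $A^2=2A$, so $I-e^{-2tA}=\frac12(1-e^{-4t})A$. Since $\operatorname{Tr}(G\Sigma A)=6$ and $\operatorname{Tr}(\Sigma GA)=5$, formula (3) gives the correct value, while the printed formula gives $\frac58(1-e^{-4t})$.

**Remark 2 (Non-Gaussian noise).** The proof does not use Gaussianity. It also applies when $\mathbf n_t$ is any centered Lévy process with covariance $tI$.

### The Hessian Rank

The rank formula, Corollary 2 of Bar et al. (2024), is unaffected by the correction.

**Corollary 1 (Expected loss and Hessian rank).** *If $H$ is PSD and $\Sigma G=\sigma^2I$ with $\sigma>0$, then*

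$$
\operatorname{rank}(H)=\frac4{\sigma^2}\lim_{t\to\infty}\mathbb E[f(\theta_t)].
$$

## Related Work

The closest work is Bar et al. (2024), to whom the statements above are due, apart from the two remarks. For $G=I$, formula (3) appears in Zhu et al. (2019) with a PD Hessian. It also appears in Chen, Du, and Tong (2020), who treat saddle points with isotropic noise by Itô's isometry. Liu, Ziyin, and Ueda (2021) obtain a discrete-time counterpart by summing a matrix geometric series.

One can shorten the proof of Bar et al. by changing variables to $G^{-1/2}\theta$ and repeating the calculation for $G=I$, or by diagonalizing further to scalar OU processes. These reductions dispose of the similarity lemma, but they leave the OU variance calculation to be carried out or cited. The present argument replaces that calculation too.

The nearest precedent in method is Yaida (2019). He balances the squared norm over one step of stochastic gradient descent and obtains a quarter-trace formula for a quadratic loss, without stochastic calculus. His argument assumes a stationary distribution, which (1) lacks when the noise excites a flat or unstable direction. Exchanging the two times provides a balance that holds at every finite time.

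The ingredients of our proof are classical:

- Property (b) is the skew convolution identity for Mehler semigroups (Bogachev, Röckner, and Schmuland 1996; Applebaum 2015).
- Expanding a cocycle in two commuting orders is a standard algebraic device. Its infinitesimal form here is the agreement of Kolmogorov's forward and backward equations.
- The inner product defined by $G^{-1}$ is the metric of Riemannian LD (Girolami and Calderhead 2011). Self-adjointness of $GH$ in this metric corresponds to its similarity to $G^{1/2}HG^{1/2}$, which Bar et al. use for their long-time limit.

Our contribution is to combine these ingredients so that the expected loss can be read off directly. We are not aware of an earlier derivation of (3) in this way.

## Conclusions

The expected loss of preconditioned LD follows from the additivity of variance and the equality $t+h=h+t$. The proof treats minima, flat directions, and saddle points together, and it needs neither Itô calculus nor a similarity lemma. Eigenvalues enter only in passing to the limit that gives the Hessian rank.

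## A. Proofs

### A.1 Proof of Theorem 1

Use the inner product $\langle x,y\rangle=x^\top G^{-1}y$ and its norm. Since $\langle x,Ay\rangle=x^\top Hy$, the operator $A$ is self-adjoint and $\langle x,Ax\rangle=2f(x)$.

Mean squared norms of independent centered vectors add. Applying (b) in both orders therefore gives

$$
\mathbb E\|e^{-tA}\theta_h\|^2+\mathbb E\|\theta_t\|^2
=\mathbb E\|\theta_{t+h}\|^2
=\mathbb E\|e^{-hA}\theta_t\|^2+\mathbb E\|\theta_h\|^2 .
$$

By self-adjointness, $\|e^{-sA}x\|^2=\langle x,e^{-2sA}x\rangle$, so this reads

$$
\mathbb E\big\langle\theta_t,(I-e^{-2hA})\theta_t\big\rangle
=\mathbb E\big\langle\theta_h,(I-e^{-2tA})\theta_h\big\rangle. \tag{5}
$$

Each side has the form $\mathbb E\langle x,Mx\rangle=\operatorname{Tr}(G^{-1}M\,\mathbb E[xx^\top])$. Divide by $h$ and let $h\downarrow0$. On the left, $(I-e^{-2hA})/h\to2A$. On the right, $\mathbb E[\theta_h\theta_h^\top]/h\to G\Sigma G$ by (a). Hence

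$$
4\,\mathbb E[f(\theta_t)]
=\operatorname{Tr}\big(G^{-1}(I-e^{-2tA})G\Sigma G\big)
=\operatorname{Tr}\big(G\Sigma(I-e^{-2tA})\big).\qquad\blacksquare
$$

### A.2 Proof of Proposition 1

The operator $A$ is self-adjoint and $\langle x,Ax\rangle=x^\top Hx\ge0$, so it is diagonalizable with eigenvalues $\lambda_i\ge0$. Thus

$$
I-e^{-2tA}=P\operatorname{diag}(1-e^{-2\lambda_it})P^{-1}\longrightarrow PJP^{-1},
$$

and (3) gives (4). If $H$ is PD, then $J=I$. $\blacksquare$

### A.3 Proof of Corollary 1

Transposing the hypothesis gives $G\Sigma=\sigma^2I$, so the limit in (4) is $\frac{\sigma^2}{4}\operatorname{Tr}J$. Since $G$ is invertible, $\operatorname{Tr}J=\operatorname{rank}(GH)=\operatorname{rank}(H)$. $\blacksquare$

## B. Auxiliary Lemma

**Lemma 1.** *Equation (2) has a unique solution for each path of $w$, and this solution satisfies (a) and (b).*

*Proof.* For $y_t=\int_0^t\theta_s\,ds$, equation (2) is the linear ordinary differential equation $\dot y=w-Ay$ with $y_0=0$. Its unique solution gives

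$$
\theta_t=w_t-\int_0^tAe^{-(t-s)A}w_s\,ds .
$$

(a) The vector $w_s$ is centered with covariance $sG\Sigma G$, so its $L^2$ norm is $O(\sqrt s)$. By the triangle inequality, the integral has $L^2$ norm $O(t^{3/2})$ on any bounded time interval. Hence $\theta_t$ is square integrable and centered, and Cauchy–Schwarz gives $\mathbb E[\theta_h\theta_h^\top]=hG\Sigma G+O(h^2)$.

(b) Fix $h$. Subtracting the second of the identities

$$
\theta_{h+t}=\theta_h+(w_{h+t}-w_h)-A\int_0^t\theta_{h+s}\,ds,
\qquad
e^{-tA}\theta_h=\theta_h-A\int_0^te^{-sA}\theta_h\,ds
$$

from the first shows that $\theta'_t=\theta_{h+t}-e^{-tA}\theta_h$ solves (2) with noise $w_{h+t}-w_h$. This noise has the law of $w$ and is independent of $(w_s)_{s\le h}$, which determines $\theta_h$. By uniqueness, $\theta'_t$ has the law of $\theta_t$ and is independent of $\theta_h$. $\blacksquare$
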